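\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{introtheorem}{Theorem}
\newtheorem*{introcorollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\bl}{\mathfrak{b}}
\newcommand{\dtv}{d_{TV}}
\DeclareMathOperator{\cork}{cork}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

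\title{Quantitative universality for the full distribution\\ of a product of i.i.d.\ random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite commutative ring $R$ and a distribution on $R$ whose support contains two elements differing by a unit and lies in no affine image of a proper subring. Consider a product of $k$ independent $N\times N$ matrices with i.i.d.\ entries of this distribution. For local $R$, Lvov proved that the product is within $O(ke^{-cN})$ of a product of uniform matrices in total variation, provided it is first multiplied by a Haar random element of $SL_N(R)$. We show that the Haar element can be removed once $k$ exceeds a constant independent of $N$. Thus every function of such a product is universal, with no invariance assumption. In particular, the random walk on $GL_N(R)$ driven by these matrices, conditioned to be invertible, mixes in a bounded number of steps.
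\end{abstract}

\section{Introduction}

Let $\M_1,\M_2,\dots$ be independent $N\times N$ matrices with non-degenerate i.i.d.\ entries in a fixed finite ring $R$. Let $\UU_1,\UU_2,\dots$ be independent uniform matrices, and let $\GG$ be an independent Haar random element of $SL_N(R)$. The main theorem of \cite{LvProd} compares $\M_1\cdots\M_k\GG$ with $\UU_1\cdots\UU_k$ in total variation. Because of the factor $\GG$, it concerns only right-invariant functions of the product, such as the cokernel, the determinant and the column span.

Here we remove $\GG$. For $k$ larger than a constant that depends only on $R$ and on the entry distribution, we obtain quantitative universality for:
\begin{itemize}
\item[(A)] the matrix $\M_1\cdots\M_k$ itself, that is, the joint distribution of all of its $N^2$ entries;
\item[(B)] this matrix jointly with the flag of cokernels of the partial products;
\item[(C)] the product of the $\M_i$ conditioned to be invertible, which turns out to be exponentially close to uniform on $GL_N(R)$.
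\end{itemize}
None of this holds for a single non-uniform matrix, which has too little entropy.

\subsection{Previous work on products and on mixing}

Van Peski \cite{VP} analysed products of Haar random $p$-adic matrices. Building on Wood's moment method \cite{Wood}, Nguyen and Van Peski proved universality of the cokernel for a fixed number of factors \cite{NVP1}, and of its rank fluctuations for a slowly growing number \cite{NVP2}. Huang, Nguyen and Van Peski \cite{HNVP} treated flags of cokernels. Lvov \cite{LvLocal} obtained exponential rates for one matrix over a finite local ring by replacing its columns one at a time with uniform columns; Shen \cite{Shen} independently used a related method for matrices with symmetry. The extension to products and tuples in \cite[Theorems 1 and 2]{LvProd} is the work closest to ours. All of these results are about invariants of the matrices under a change of basis.

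On the side of mixing, the quasirandomness inequality of Gowers \cite{Gowers} and Babai, Nikolov and Pyber \cite{BNP} handles distributions on $SL_N(\mathbb{F}_p)$ with density at most $p^{cN}$, for small $c$. Evra, Kindler and Lifshitz \cite{EKL} reach density $p^{cN^2}$, again for small $c$, under a globalness hypothesis. Our matrices can be far more concentrated: a $0/1$ matrix over $\mathbb{F}_p$ has density $(p/2)^{N^2}$. They are also singular with probability bounded away from zero. In spirit, our result resembles the theorem of Barak, Impagliazzo and Wigderson \cite{BIW} that boundedly many independent sources of positive entropy rate can be combined into a nearly uniform one.

\subsection{Outline}

Write $\approx$ for closeness within $O(e^{-cN})$ in total variation. The argument of \cite{LvProd} iterates the relation $\M\GG\approx\UU$. We iterate a new relation,
\[
XY\M\approx XY\UU .
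\]
Here $Y$ is a product of a few i.i.d.\ matrices, and $X$ is any independent random matrix with density at most $(\#R)^{\varepsilon N^2}$ with respect to some right-invariant distribution, for a small constant $\varepsilon$. If the first $n$ rows of a product are already right-invariant, then its first $n+\varepsilon N$ rows form such an $X$. A few more factors make these rows nearly right-invariant too, and after $O(1/\varepsilon)$ rounds we have reached the whole matrix. This leads to the following theorem.

\begin{introtheorem}[Theorem \ref{thm:tuples} in \S\ref{sec:second}]
Let $R$ be a finite commutative ring, and let the entries of the $\M_i$ be independent copies of $\xi$. Suppose that
\begin{itemize}
\item[(a)] some two elements of the support of $\xi$ differ by a unit;
\item[(b)] the support lies in no set $b+wS$ with $b\in R$, $w\in R^\times$ and $S$ a proper subring.
\end{itemize}
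There are $k_0$, $N_0$ and $c>0$, depending only on $R$ and $\xi$, such that for all $k\ge k_0$ and $N\ge N_0$,
\[
\dtv(\M_1\cdots\M_k,\ \UU_1\cdots\UU_k)\le 2k\delta+e^{-ckN},
\]
where $\delta=\dtv(\M_1\GG,\UU_1)\le e^{-cN}$.
\end{introtheorem}

The error in the argument of \cite{LvProd}, with $\GG$ present, is $k\delta$. So for large $k$ the removal of $\GG$ does not affect the rate obtained there.

\begin{introcorollary}[Corollary \ref{cor:rate}]
Let $R$ be a nonzero finite quotient of $\Z_p$ and let $\xi$ be non-constant modulo $p$. There is $k_1=k_1(R,\xi)$ such that for all $k\ge k_1$ and $\eta>0$,
\[
\dtv(\M_1\cdots\M_k,\ \UU_1\cdots\UU_k)\le k\,C(R,\xi,\eta)\,e^{\eta N}\,\|\xi \bmod p\|_2^N ,
\]
where $\|\cdot\|_2$ is the $\ell^2$ norm of the mass function.
\end{introcorollary}

\begin{remark}
For local $R$, conditions (a) and (b) are necessary. Also $k_0\ge \log(\#R)/H(\xi)$, where $H$ is Shannon entropy. Both facts are proved in \S\ref{sec:lower}. We do not determine the least possible $k_0$.
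\end{remark}

Theorem \ref{thm:tuples} is more general than the statement above. It allows entries that are not identically distributed, and it removes the last Haar matrix from the theorem on tuples, \cite[Theorem 2]{LvProd}. In \S\ref{sec:results} we state the main estimate and derive these consequences. In \S\ref{sec:proof} we prove the estimate. As in \cite{LvLocal} we use a Lindeberg replacement, but we replace square blocks of linear size rather than columns.

\section{Universality for the product matrix}\label{sec:results}

\subsection{Notation and the main estimate}\label{sec:notation}

Let $R$ be a nonzero finite commutative ring, $q=\#R$, and $0<\lambda<1$. The constants $c>0$ and $C$, and those implied by $O(\cdot)$ and $\approx$, depend only on $R$ and $\lambda$ unless stated otherwise, and may change from line to line. We take $N$ large in terms of $R$ and $\lambda$. Random objects introduced separately are independent. The letters $\UU$ and $\GG$, with or without indices, denote uniform matrices and uniform elements of $SL_N(R)$.

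Let $\Rh=\mathrm{Hom}(R,\mathbb{R}/\Z)$, an $R$-module under $(sy)(z)=y(sz)$. For an additive subgroup $\Sigma\subset R$, let $\Sigma^\perp\subset\Rh$ be its annihilator. Put $\mathbf{e}(t)=e^{2\pi it}$.

\begin{definition}
A random matrix over $R$ is \emph{admissible} if its entries are independent and there is an additive subgroup $\Sigma\ni1$, generating $R$ as a ring, such that every entry $\zeta$ satisfies
\[
|\EE\,\mathbf{e}(y(\zeta))|\le1-\lambda\qquad\text{for all }y\in\Rh\setminus\Sigma^\perp .
\]
\end{definition}

Admissibility survives transposing, passing to a submatrix, replacing some entries by uniform ones, and subtracting an independent copy.

Suppose that $\xi$ satisfies (a) and (b), and let $w$ be a unit as in (a). Let $\Sigma$ be generated by the differences of values of $w^{-1}\xi$. It contains $1$, and it generates $R$ by (b). For $y\notin\Sigma^\perp$ the variable $y(w^{-1}\xi)$ is non-constant. Hence $w^{-1}\M_i$ is admissible for some $\lambda=\lambda(\xi)$. Multiplication by $w$ changes none of the distances we consider, so it suffices to treat admissible matrices.

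\begin{definition}
A random matrix $X$ with $N$ columns and any number of rows is \emph{$K$-flat} if $\PP(X=x)\le K\nu(x)$ for all $x$, for some probability measure $\nu$ that is invariant under right multiplication by $GL_N(R)$.
\end{definition}

\begin{theorem}[Main estimate]\label{thm:main}
Put $\ell=\lceil\log_2q\rceil+1$ and $\varepsilon=a^{10}\lambda^{33}$, for a sufficiently small $a=a(R)>0$. Let $\M$ be an admissible $N\times N$ matrix.
\begin{itemize}
\item[(i)] $\GG\M\approx\UU$ and $\M\GG\approx\UU$.
\item[(ii)] If $X$ is $q^{\varepsilon N^2}$-flat and $Y$ is a product of $\ell+1$ independent admissible $N\times N$ matrices, then $XY\M\approx XY\UU$.
\end{itemize}
\end{theorem}

For i.i.d.\ entries over a local ring, (i) is due to Lvov \cite{LvLocal}. The new assertion is (ii). We recall from \cite{LvProd} how (i) passes to products: one replaces $\M_k\GG$ by $\UU_k$, which has the law of $\GG\UU_k$, and continues leftwards. For admissible $\M_i$ this gives
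\begin{equation}\label{eq:lvov}
\dtv(\M_1\cdots\M_k\GG,\ \UU_1\cdots\UU_k)=O(ke^{-cN}).
\end{equation}

\subsubsection{Ranks}
The following standard facts are checked on each local factor of $R$. A matrix is left-invertible exactly when it has full column rank modulo every maximal ideal, and then it can be completed to an invertible matrix. The transposed statements hold for surjective matrices. A uniform square matrix over a finite field is invertible with probability at least $1/4$, so over $R$ this probability is at least $q^{-2}$.

For an $n\times n$ matrix $x$, let $\cork x$ be the largest corank of $x$ modulo a maximal ideal. The corank of a product is at least that of each factor and at most their sum. If $\cork x\le d\le n$, then
\begin{equation}\label{eq:normal}
x=g\,\diag(I_{n-d},w)\,g'\qquad\text{with }g,g'\in GL_n(R),\ w\in R^{d\times d}.
\end{equation}
In particular, an equation $zx=x'$ then has at most $q^{dn}$ solutions $z\in R^{n\times n}$.

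\begin{lemma}\label{lem:rank}
An admissible $n\times n'$ matrix $\M$ with $n'\le n$ is left-invertible with probability $1-O(e^{-\lambda(n-n')/2})$. If $n=n'$, then $\PP(\cork\M\ge d)=O(e^{-\lambda d^2/4})$.
\end{lemma}

\begin{proof}
We use Odlyzko's argument \cite{Odl}, modulo a maximal ideal $\mm$. Some character $y$ of $R/\mm$ has $y(1)\neq0$, and so lies outside $\Sigma^\perp$. It follows that an entry takes any given residue with probability at most $1-\lambda/2\le z:=e^{-\lambda/2}$. On a subspace of codimension $i$, some $i$ coordinates are determined by the others. So column $j$ lies in the span of the earlier ones with conditional probability at most $z^{n-j+1}$. Summing over $j$ gives the first claim. Summing over sets of $d$ columns gives the bound $z^{d(d+1)/2}\prod_{i\ge1}(1-z^i)^{-1}$, and hence the second.
\end{proof}

Thus, for fixed $k$ and $\eta>0$, a product of $k$ admissible $N\times N$ matrices has corank at most $\eta\sqrt N$ outside an event whose probability is exponentially small in $N$.

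\subsubsection{Flat distributions}

\begin{lemma}\label{lem:flat}
\begin{itemize}
\item[(i)] If the law of $X$ is right-invariant under a subgroup of $GL_N(R)$ of index at most $K$, then $X$ is $K$-flat.
\item[(ii)] If $X$ is $K$-flat and $x$ is a fixed $N\times N$ matrix with $\cork x\le d$, then $Xx$ is $Kq^{dN}$-flat.
\item[(iii)] Let a finite group $H$ act on the right on a finite set. Let $X$ be a random point whose law is at most $K\nu$, for an $H$-invariant probability measure $\nu$. Then one can write $X=X_0\gamma$ with $X_0$ and $\gamma\in H$ random, so that
\[
\kappa(X_0):=|H|\max_h\PP(\gamma=h\mid X_0)\quad\text{satisfies}\quad\EE\,\kappa(X_0)\le K .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), average the law over $GL_N(R)$.

For (ii), we may assume that $X$ is right-invariant and, by \eqref{eq:normal}, that $x=\diag(I,w)$. The invertible matrices fixing the last $d$ basis vectors form a subgroup of index at most $q^{dN}$. This subgroup preserves the law of $Xx$, because
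\[
x\begin{pmatrix}g&0\\v&I\end{pmatrix}=\begin{pmatrix}g&0\\wv&I\end{pmatrix}x .
\]

For (iii), let $X_0$ be a fixed representative of the orbit $\mathcal O$ of $X$, and choose $\gamma$ uniformly among the solutions of $X=X_0\gamma$. Each value of $(X_0,\gamma)$ has probability at most $K\nu(\mathcal O)/|H|$. Now sum over the orbits.
\end{proof}

\subsection{First consequence: a product of bounded length}

\begin{proposition}\label{prop:product}
Let $k_*=(\ell+2)\lceil2/\varepsilon\rceil$. For independent admissible $N\times N$ matrices $\M_i$,
\[
\M_1\cdots\M_{k_*}\approx\UU_1\cdots\UU_{k_*}.
\]
\end{proposition}

\begin{proof}
Put $n_i=\min(i\lfloor\varepsilon N\rfloor,N)$ and $P_i=\M_1\cdots\M_{i(\ell+2)}$. We show by induction, for $i\le\lceil2/\varepsilon\rceil$, that the law of the first $n_i$ rows of $P_i$ is within $O(e^{-cN})$ of a right-invariant law $\nu_i$. For $i=0$ there is nothing to prove.

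Assume the claim for $i$. By coupling, the first $n_{i+1}$ rows of $P_i$ agree, with probability $1-O(e^{-cN})$, with a matrix $X$ whose first $n_i$ rows have law $\nu_i$. We take $X$ independent of the later factors. Comparison with the product of $\nu_i$ and the uniform measure on the new rows shows that $X$ is $q^{\varepsilon N^2}$-flat. Write $P_{i+1}=P_iY\M$. By Theorem \ref{thm:main}(ii), the first $n_{i+1}$ rows of $P_{i+1}$ are within $O(e^{-cN})$ of $XY\UU$, which is right-invariant. This completes the induction.

For $i=\lceil2/\varepsilon\rceil$ we have $n_i=N$, so $P_i\approx P_i\GG$. Now apply \eqref{eq:lvov}.
\end{proof}

\subsection{Second consequence: tuples, and a refined error term}\label{sec:second}

\begin{theorem}\label{thm:tuples}
Let $k_0=2k_*$, so that $k_0\le C(R)\lambda^{-33}$. Let $N\ge N_0(R,\lambda)$ and $k\ge k_0$, and let $\M_1,\dots,\M_k$ be independent admissible $N\times N$ matrices. Let $\delta$ be the largest of the distances $\dtv(\M_i\GG,\UU)$ and $\dtv(\GG\M_i,\UU)$. Then $\delta\le e^{-cN}$, and the total variation distance between
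\begin{equation}\label{eq:tuple}
\big[\,\M_1\GG_1,\ \GG_1^{-1}\M_2\GG_2,\ \dots,\ \GG_{k-2}^{-1}\M_{k-1}\GG_{k-1},\ \GG_{k-1}^{-1}\M_k\,\big]
\end{equation}
and $[\,\UU_1,\dots,\UU_k\,]$ is at most $2k\delta+e^{-ckN}$. In particular,
\[
\dtv(\M_1\cdots\M_k,\ \UU_1\cdots\UU_k)\le2k\delta+e^{-ckN}.
\]
\end{theorem}

For i.i.d.\ entries the two distances defining $\delta$ coincide, by transposition. So this contains the theorem of the introduction.

The proof uses the following inequality from \cite{BNP} (see also \cite{Gowers}). Let $H$ be a finite group whose nontrivial irreducible representations have dimension at least $D$. Then probability mass functions $f,f'$ on $H$ satisfy, in the unnormalized $\ell^2$ norm,
\begin{equation}\label{eq:bnp}
\big\|f*f'-|H|^{-1}\big\|_2\le\sqrt{|H|/D}\;\|f\|_2\,\|f'\|_2 .
\end{equation}
For $H=SL_N(R)$ we can take $D=2^{N-2}$. Indeed, $H$ is generated by elementary matrices. So a nontrivial representation is nontrivial on one of the subgroups $R^{N-1}$ formed by the off-diagonal entries of a row. The characters of this subgroup that occur are permuted by $SL_{N-1}(R)$. The orbit of a nonzero vector of $\Rh^{N-1}$ has at least $2^{N-2}$ elements, since we may add a fixed nonzero coordinate to any subset of the others.

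\begin{proof}[Proof of Theorem \ref{thm:tuples}]
The bound on $\delta$ is Theorem \ref{thm:main}(i). The last assertion follows from the one about \eqref{eq:tuple} by multiplying the entries of the tuple.

For a tuple $T$, let $Tg$ and $gT$ denote multiplication of its last entry on the right and of its first entry on the left. If $T,T'$ have laws $\mu,\nu$, write $\mu\nu$ for the law of the concatenation $[T\GG,\GG^{-1}T']$. Write $\mu\pi$ and $\pi\mu$ for the laws of $T\GG$ and $\GG T$. Extend these operations linearly to signed measures. The product is associative, the $\ell^1$ norm $\|\cdot\|$ is submultiplicative, and $(\mu\pi)\nu=\mu(\pi\nu)$.

Let $\mu_i$ be the law of $\M_i$ and $\omega$ the uniform law. The tuple \eqref{eq:tuple} has law $\mu_1\cdots\mu_k$, the uniform tuple has law $\omega^k$, and $\pi\omega=\omega\pi=\omega$. The argument for \eqref{eq:lvov} gives, for any run of $j$ consecutive factors,
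\begin{equation}\label{eq:telescope}
\|\mu_{i+1}\cdots\mu_{i+j}\pi-\omega^j\|\le2j\delta,\qquad
\|\pi\mu_{i+1}\cdots\mu_{i+j}-\omega^j\|\le2j\delta .
\end{equation}

\emph{Step 1: a product has few factorizations.}
Declare the $k_*$-tuples $[x_i]$ and $[g_{i-1}^{-1}x_ig_i]$ equivalent whenever $g_i\in SL_N(R)$ and $g_0=g_{k_*}=I$. We claim that if $1\le d<N$ and $\cork P\le d$, then the tuples with product $P$ form at most $q^{k_*d^2}$ classes.

By \eqref{eq:normal} we may assume $P=\diag(I_{N-d},w)$. Let $J$ consist of the first $N-d$ columns of $I_N$, and put
\[
J_i=x_{i+1}\cdots x_{k_*}J,\qquad J'_i=J^{T}x_1\cdots x_i .
\]
Since $J'_iJ_i=I$, we have $R^N=\im J_i\oplus\ker J'_i$, with $\ker J'_i$ free of rank $d$. For $0<i<k_*$, let $g_i$ consist of $J_i$ followed by a basis of $\ker J'_i$, scaled so that $\det g_i=1$. We have $x_iJ_i=J_{i-1}$ and $x_i\ker J'_i\subset\ker J'_{i-1}$. Therefore $g_{i-1}^{-1}x_ig_i=\diag(I,w_i)$ with $w_i\in R^{d\times d}$, which proves the claim.

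\emph{Step 2: the case $k=k_0$.}
Let $T$ have law $\mu_1\cdots\mu_{k_*}$, and let $T'$ have law $\mu_{k_*+1}\cdots\mu_{2k_*}$. Let $f$ and $f_0$ be the mass functions of $\M_1\cdots\M_{k_*}$ and $\UU_1\cdots\UU_{k_*}$. Take $d=\lfloor\eta\sqrt N\rfloor$, with $\eta>0$ a constant so small that $4q^{k_*d^2}\le2^{N/4}$. By Lemma \ref{lem:rank} and Proposition \ref{prop:product}, with probability $1-O(e^{-cN})$ the product $P$ of $T$ satisfies
\[
\cork P\le d\qquad\text{and}\qquad f(P)\le2f_0(P).
\]
Condition $T$ on this event. The law of $T$ is constant on classes. So a tuple with product $P$, in a class of size $n$, now has probability at most
\[
4f_0(P)\,\mathbf 1_{\cork P\le d}\,/\,n .
\]
This function of the tuple is right-invariant, and by Step 1 its total mass is at most $2^{N/4}$. Lemma \ref{lem:flat}(iii) gives $T=T_0\gamma$ with $\gamma\in SL_N(R)$ and $\EE\kappa(T_0)\le2^{N/4}$. In the same way, after conditioning, $T'=\gamma'T'_0$ with $\EE\kappa'(T'_0)\le2^{N/4}$.

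The tuple $[T\GG,\GG^{-1}T']$ has the law of $[T_0\GG,\GG^{-1}\gamma\gamma'T'_0]$. By \eqref{eq:bnp} and Cauchy--Schwarz, the conditional law of $\gamma\gamma'$ given $T_0,T'_0$ is within $(\kappa\kappa'/2^{N-2})^{1/2}$ of uniform. This bound has mean at most $2^{1-N/4}$. Hence
\[
[T\GG,\GG^{-1}T']\approx[T\GG,\GG'T'].
\]
Removing the conditioning costs $O(e^{-cN})$, and the right side is then nearly uniform by \eqref{eq:telescope}. So for any $k_0$ consecutive factors,
\begin{equation}\label{eq:base}
\|\mu_{j+1}\cdots\mu_{j+k_0}-\omega^{k_0}\|\le\tau,\qquad\text{where }\tau=e^{-cN}\le\tfrac12 .
\end{equation}

\emph{Step 3: general $k$.}
Put $\mu=\mu_1\cdots\mu_j$ and $\nu=\mu_{j+1}\cdots\mu_{j+k_0}$. Then
\[
\mu\nu-\omega^{j+k_0}=(\mu-\omega^j)(\nu-\omega^{k_0})+(\mu\pi-\omega^j)\,\omega^{k_0}+\omega^j(\pi\nu-\omega^{k_0}).
\]
By \eqref{eq:telescope} and \eqref{eq:base}, the numbers $e_j=\|\mu_1\cdots\mu_j-\omega^j\|$ satisfy
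\[
e_{j+k_0}\le\tau e_j+2(j+k_0)\delta .
\]
Since $e_j\le2$ and $e_{k_0}\le\tau$, induction gives $e_k\le4k\delta+2\tau^{\lfloor k/k_0\rfloor}$. The distance we want is $e_k/2$, and $\lfloor k/k_0\rfloor\ge k/(2k_0)$.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{thm:tuples}, let $f$ be a right $SL_N(R)$-invariant function on matrices, for example the column span. Then
\[
\big[\,f(\M_1),\ f(\M_1\M_2),\ \dots,\ f(\M_1\cdots\M_{k-1}),\ \M_1\cdots\M_k\,\big]
\]
is within $2k\delta+e^{-ckN}$ of its counterpart for uniform matrices.
\end{corollary}

\begin{proof}
The partial products of \eqref{eq:tuple} are $\M_1\cdots\M_i\GG_i$ for $i<k$, and $\M_1\cdots\M_k$.
\end{proof}

The column spans determine the flag of cokernels, so this proves (B).

\subsection{Local rings and invertible matrices}

In this subsection the entries are independent copies of a variable $\xi$ satisfying (a) and (b), and constants may depend on $\xi$.

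\begin{corollary}\label{cor:rate}
Let $R$ be local, with maximal ideal $\mm$ and residue characteristic $p$. There is $k_1=k_1(R,\xi)$ such that for every $\rho>\max(\|\xi\bmod\mm\|_2,1/p)$, every $k\ge k_1$ and every $N$,
\[
\dtv(\M_1\cdots\M_k,\ \UU_1\cdots\UU_k)\le k\,C(R,\xi,\rho)\,\rho^N .
\]
\end{corollary}

\begin{proof}
Lvov's estimate \cite[Theorem 1.1]{LvLocal}, in the form \cite[(2.1)]{LvProd}, says that $\dtv(\M_1\GG,\UU)\le C(R,\xi,\rho)\rho^N$ for these $\rho$. Apply Theorem \ref{thm:tuples}, with $k_1\ge k_0$ so large that $e^{-ck_1}\le1/p$. Small $N$ are absorbed in the constant.
\end{proof}

For quotients of $\Z_p$ the term $1/p$ is redundant, since $\|\xi\bmod p\|_2\ge p^{-1/2}$.

\begin{corollary}
Let $\M_i^\times$ denote $\M_i$ conditioned to be invertible. For large $N$ and all $k\ge k_0$, the product $\M_1^\times\cdots\M_k^\times$ is within $O(e^{-cN})$ of the uniform distribution on $GL_N(R)$.
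\end{corollary}

\begin{proof}
A product is invertible exactly when all its factors are. The matrix $\UU_1\cdots\UU_{k_0}$ is invertible with probability at least $q^{-2k_0}$, and on that event it is uniform on $GL_N(R)$. So the case $k=k_0$ follows from Theorem \ref{thm:tuples} by conditioning. Further factors cannot increase the distance to the uniform distribution.
\end{proof}

\subsection{The number of factors}\label{sec:lower}

\begin{proposition}
Fix $k$, and let the entries of the $\M_i$ be independent copies of an arbitrary variable $\xi$. Suppose that $kH(\xi)<\log q$, or that (b) fails, or that $R$ is local and (a) fails. Then
\[
\dtv(\M_1\cdots\M_k,\ \UU_1\cdots\UU_k)\to1\qquad(N\to\infty).
\]
\end{proposition}

\begin{proof}
With probability $1-o(1)$ we have $\cork(\UU_2\cdots\UU_k)\le\sqrt N$. Given such a value of $\UU_2\cdots\UU_k$, the atoms of $\UU_1\cdots\UU_k$ have mass at most $q^{-N^2+N^{3/2}}$. It therefore suffices to show that $\M_1\cdots\M_k$ concentrates on at most $q^{(1-\eta)N^2}$ matrices, for some $\eta>0$.

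In the first case, the law of large numbers shows that $(\M_1,\dots,\M_k)$ concentrates on $e^{(kH(\xi)+o(1))N^2}$ values. Next suppose that $\xi$ is supported on $b+wS$. Then the product is $w^k$ times a matrix over $S$, plus $k$ matrices that are each a column times a row. This leaves at most $(\#S)^{N^2}q^{2kN}$ values. In the last case the same count applies with $w=1$ and with $\mm$ in place of $S$.
\end{proof}

\begin{remark}
Let $\xi$ be uniform with probability $\lambda$ and zero otherwise. The proposition shows that $k_0\ge c(R)/(\lambda\log(2/\lambda))$ is needed in Theorem \ref{thm:tuples}. So polynomial dependence on $1/\lambda$ cannot be avoided. We have not optimized the exponent $33$.
\end{remark}

\section{Proof of the main estimate}\label{sec:proof}

The constants $a_0,a_1,a_2,a$ below depend only on $R$. Lemmas \ref{lem:rows}, \ref{lem:replace} and \ref{lem:hash} hold for all sufficiently small $a$, and we fix one $a\le1/2$ that serves for all three.

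\subsection{Fourier estimates}

The first two lemmas follow the pattern of the Fourier estimates in \cite{Wood} and \cite[\S3]{LvLocal}. The difference is that we must let the number of linear conditions be proportional to $N$.

Let $\Sigma$ be the subgroup attached to the admissible matrix under discussion, and put $\theta=1-\lambda$. Elements of $\Rh^n$ are row vectors, and $\langle y,z\rangle=\sum_iy_i(z_i)$ for $z\in R^n$. For $y\in\Rh^n$ and $F\in R^{u\times n}$, define
\[
|y|=\#\{i:y_i\notin\Sigma^\perp\},\qquad W(F)=\sum_{t\in\Rh^u}\theta^{|tF|}.
\]
An admissible column $v$ satisfies $|\EE\,\mathbf e(\langle y,v\rangle)|\le\theta^{|y|}$. Taking real parts, and using Fourier inversion, we get
\begin{align}
\PP(\langle y,v\rangle=0)&\le1-\lambda/2\qquad\text{if }|y|\ge1,\label{eq:atom}\\
\big|q^u\,\PP(Fv=z)-1\big|&\le W(F)-1\qquad\text{for all }z\in R^u.\label{eq:inversion}
\end{align}
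Since $1\in\Sigma$ and $(sy)(1)=y(s)$,
\begin{equation}\label{eq:nosub}
\Sigma^\perp\text{ contains no nonzero submodule of }\Rh .
\end{equation}
For an additive subgroup $\TT$ of an $R$-module, $\Sigma\TT$ denotes the additive group generated by the products $st$ with $s\in\Sigma$ and $t\in\TT$. It contains $\TT$, with equality only if $\TT$ is a submodule. We also use the counting bound
\begin{equation}\label{eq:volume}
V(n,\beta):=\sum_{i\le\beta n}\binom niq^i\le(eq/\beta)^{\beta n}\le e^{C(R)\sqrt\beta\,n}\qquad(0<\beta\le1).
\end{equation}

\begin{lemma}\label{lem:rows}
If $r\le a\lambda^2N$, then any fixed $r$ rows, or $r$ columns, of a product of $\ell$ independent admissible $N\times N$ matrices are jointly within $O(e^{-cN})$ of uniform.
\end{lemma}

\begin{proof}
Let the factors be $\M_i$, with subgroups $\Sigma_i$. Put $\Lambda_{\ell-1}=\Sigma_\ell$ and $\Lambda_{i-1}=\Sigma_i\Lambda_i$. Each $\Lambda_i$ contains $1$, so $\Lambda_{i-1}$ is at least twice as large as $\Lambda_i$ unless $\Lambda_i=R$. Hence $\Lambda_0=R$.

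Let $1\le i<\ell$, and suppose that $y\in\Rh^N$ has a coordinate outside $\Lambda_{i-1}^\perp$. Then for some $s\in\Lambda_i$ the vector $sy$ has a coordinate outside $\Sigma_i^\perp$. By \eqref{eq:atom}, each coordinate of $y\M_i$ is nonzero at $s$ with probability at least $\lambda/2$, independently. By Chernoff's bound, at least $\lambda N/4$ coordinates of $y\M_i$ lie outside $\Lambda_i^\perp$, except with probability at most $e^{-\lambda N/16}$.

Let $F$ consist of the chosen rows of $\M_1\cdots\M_{\ell-1}$. Apply the last paragraph successively to each nonzero $t\in\Rh^r$, extended by zeros. Outside an event of probability at most $\ell q^re^{-\lambda N/16}$, all these $t$ satisfy $|tF|\ge\lambda N/4$ relative to $\Sigma_\ell$. Then $W(F)-1\le q^re^{-\lambda^2N/4}$. Now apply \eqref{eq:inversion} to each column of $F\M_\ell$. For columns, transpose.
\end{proof}

\begin{lemma}\label{lem:kernel}
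There is $a_1>0$ with the following property. Let $r\le a_1N$, and let $\M$ be an admissible $N\times(N-r)$ matrix. With probability $1-O(e^{-cN})$, every nonzero $y\in\Rh^N$ with $y\M=0$ has $|y|\ge a_1\lambda^2N$.
\end{lemma}

\begin{proof}
Put $\beta=a_1\lambda^2$. Choose $a_1\le1/q$ so that $V(N,q\beta)\le e^{\lambda N/8}$ and $(2q)^{a_1}\le e^{1/8}$. Consider $y\ne0$ with $|y|<\beta N$. Let $\TT\subset\Rh$ be the additive group generated by the values that occur at least $\beta N$ times among the coordinates of $y$. Then $\TT\subset\Sigma^\perp$. At most $q\beta N$ coordinates lie outside $\TT$, so a given $\TT$ arises from at most $e^{\lambda N/8}(\#\TT)^N$ vectors $y$.

Suppose first that $\TT=0$. By \eqref{eq:nosub}, $|sy|\ge1$ for some $s\in R$. So \eqref{eq:atom} gives $\PP(y\M=0)\le e^{-\lambda N/4}$, and these $y$ contribute at most $e^{-\lambda N/8}$.

If $\TT\ne0$, then $\#(\Sigma\TT)\ge2\,\#\TT$ by \eqref{eq:nosub}. Whenever $s\in R$ is not annihilated by $\Sigma\TT$, we have $|sy|\ge\beta N$. So each column $v$ of $\M$ satisfies
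\[
\PP\Big(\sum_iv_iy_i=0\Big)\le\frac1q\sum_{s\in R}\theta^{|sy|}\le\frac1{2\,\#\TT}+\theta^{\beta N}.
\]
These $y$ contribute $O(e^{\lambda N/8}(2q)^r2^{-N})=O(e^{N/4}2^{-N})$.
\end{proof}

The next two lemmas give a bound for a high moment of $W$.

\begin{lemma}\label{lem:subgroup}
There is $a_0>0$ such that every additive subgroup $\TT\subset\Rh^n$ satisfies
\[
\sum_{y\in\TT}\theta^{|y|}\le\#(\Sigma\TT)\,(\#\TT)^{-a_0\lambda}.
\]
\end{lemma}

\begin{proof}
Put $\TT_0=\{y\in\TT:|y|=0\}$ and $L=[\Sigma\TT:\TT_0]$. Choose $y\in\TT$ uniformly and reveal its coordinates modulo $\Sigma^\perp$ in order. The $i$th is conditionally uniform on a coset of a fixed group of order $n_i\le q$, and $\prod n_i=[\TT:\TT_0]$. When $n_i>1$ it is nonzero with probability at least $1/2$. This happens for at least $\log_q[\TT:\TT_0]$ indices. With $b=\lambda/(2\log q)\le1$, we obtain
\[
\sum_{y\in\TT}\theta^{|y|}\le\#\TT\,[\TT:\TT_0]^{-b}\le\#(\Sigma\TT)\,L^{-b}.
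\]
It remains to show that $\#\TT\le L^{C(R)}$.

For $s\in R$, let $i(s)$ be the index of $\{y\in\TT_0:sy\in\TT_0\}$ in $\TT_0$. Then $i(s)\le L$ for $s\in\Sigma$. Taking an intersection shows $i(s+s')\le i(s)i(s')$, and taking a preimage under $s'$ shows $i(ss')\le i(s)i(s')$. Since $\Sigma$ generates $R$, it follows that $i(s)\le L^{C(R)}$ for all $s$. The intersection of these $q$ subgroups is a submodule of $(\Sigma^\perp)^n$, so it is zero by \eqref{eq:nosub}. Hence $\#\TT_0\le L^{qC(R)}$, and $\#\TT\le L\,\#\TT_0$.
\end{proof}

\begin{lemma}\label{lem:moment}
There is $a_2>0$ such that, if $u\le a_2\lambda^3r$ and $F$ is a uniform surjective $u\times r$ matrix, then $\EE\,W(F)^r\le1+O(e^{-cr})$.
\end{lemma}

\begin{proof}
By \eqref{eq:volume}, we can take $\beta$ to be $\lambda^2$ times a small constant depending on $R$, so that $V:=V(r,\beta)\le2^{a_0\lambda r/4}$. Then choose $a_2$ so that $q^u\le2^{a_0\lambda r/4}$ and $q^u\theta^{\beta r}\le e^{-\lambda\beta r/2}$.

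Call $t\in\Rh^u$ \emph{light} if $|tF|\le\beta r$, and let $\TT$ be the additive group generated by the light vectors. The map $t\mapsto tF$ is an injective module homomorphism. The vectors outside $\TT$ contribute at most $q^u\theta^{\beta r}$ to $W(F)$, while those inside contribute at least $1$. So Lemma \ref{lem:subgroup} gives
\begin{equation}\label{eq:W}
W(F)^r\le\big(1+O(e^{-cr})\big)\,\big(\#(\Sigma\TT)\big)^r\,(\#\TT)^{-a_0\lambda r}.
\end{equation}
In particular, the event $\TT=0$ contributes at most $1+O(e^{-cr})$.

If $\TT\neq0$, then $\TT$ is generated by light vectors $t_1,\dots,t_j$ with $j\ge1$ and $\#\TT\ge2^j$. Fix such a list. The homomorphism
\[
R^u\to(\Rh/\Sigma^\perp)^j,\qquad v\mapsto(t_1v,\dots,t_jv),
\]
has as its kernel the annihilator of $\Sigma\TT$, so its image has order $\#(\Sigma\TT)$. Apply it to each column of an unconditioned uniform $F$. At most $V^j$ outcomes make all the $t_i$ light, so this event has probability at most $V^j(\#(\Sigma\TT))^{-r}$. Conditioning on surjectivity costs a factor of at most $q^2$. There are at most $q^{uj}$ lists of length $j$. By \eqref{eq:W}, the event $\TT\ne0$ therefore contributes at most
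\[
C\sum_{j\ge1}\big(q^u\,V\,2^{-a_0\lambda r}\big)^j=O(e^{-cr}).\qedhere
\]
\end{proof}

\subsection{Replacing a block}

A \emph{block of size $r$} is a pair $\bl$ consisting of a set of $r$ indices in $\{1,\dots,N\}$ and the law of an admissible $r\times r$ matrix $m$. Let $A$ be the $N\times r$ matrix formed by the corresponding columns of $I_N$. Split an $N\times N$ matrix as $Q=(Q_1,Q_2)$, where $Q_1$ has $r$ columns. For a random matrix $X$ with $N$ columns and a fixed $Q$, set
\[
D_\bl(X;Q)=\dtv\big(X(Q_1+Am,\,Q_2),\ X(Q_1+A\UU,\,Q_2)\big),
\]
where $\UU$ is $r\times r$. Let $D_\bl(X)$ be the average of $D_\bl(X;Q)$ over all $Q$. This number in $[0,1]$ depends only on the law of $X$. It is the cost of making one block uniform when the rest of the matrix is uniform and known. Substituting $hQ$ for $Q$ shows that
\begin{equation}\label{eq:invariance}
D_\bl(Xh)=D_\bl(X)\qquad\text{if }h\in GL_N(R)\text{ and }hA=A .
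\end{equation}

\begin{lemma}\label{lem:replace}
Let $1\le r\le a\lambda^3N$, and let $\M$ be an admissible $N\times N$ matrix. There is a list of at most $N^2$ blocks $\bl$ of size $r$, depending only on $r$ and the law of $\M$, such that for every $X$ independent of $\M$,
\[
\dtv(X\M,X\UU)\le C\sum_\bl\big(D_\bl(X)+e^{-cr}\big).
\]
\end{lemma}

\begin{proof}
Cover $\M$ by at most $N^2$ submatrices of size $r\times r$, possibly overlapping, and make them uniform one after another. All the intermediate matrices are admissible, so it suffices to bound the cost of one step. After reordering the columns, the current matrix is $(Q^*_1+Am,Q^*_2)$. Here $Q^*$ is independent of $m$, and $Q_1^*$ vanishes in the rows of the block. The cost is at most $\EE\,D_\bl(X;Q^*)$.

Call a submodule $L\subset R^N$ \emph{good} if it is the kernel of a surjective $r\times N$ matrix $B$ with $|tB|\ge a_1\lambda^2N$ for all $t\neq0$. By Lemmas \ref{lem:rank} and \ref{lem:kernel}, $\im Q_2^*$ is good with probability $1-O(e^{-cr})$. Fix one $B$ for each good $L$. If $\im Q_2=L$, then $D_\bl(X;Q)$ depends only on $L$ and $BQ_1$. Indeed, any two choices of $Q$ with the same data are related by invertible column operations that do not involve $m$.

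Let $B'$ be $B$ with the columns indexed by the block deleted. For small $a$,
\[
W(B)\le W(B')\le1+q^r\theta^{a_1\lambda^2N-r}\le1+e^{-cN}.
\]
Applying \eqref{eq:inversion} to each column, we get for every $z\in R^{r\times r}$
\[
\PP(\im Q_2^*=L,\ BQ_1^*=z)\le\PP(BQ_2^*=0,\ BQ_1^*=z)\le2q^{-rN}.
\]
For uniform $Q$, the event on the left has probability at least $q^{-2}q^{-rN}$. Hence $\EE\,D_\bl(X;Q^*)\le2q^2D_\bl(X)+O(e^{-cr})$.
\end{proof}

Flatness alone does not make $D_\bl(X)$ small: if one row of $X$ is a standard basis vector, then a row of $m$ may be visible in the product. The next lemma shows that a random change of basis inside the block removes every obstruction. Its proof is a collision count of the kind used for the leftover hash lemma \cite{ILL}.

For $g\in GL_r(R)$, let $\hat g\in GL_N(R)$ act as $g$ on the coordinates of the block and trivially on the others. Thus $\hat gA=Ag$.

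\begin{lemma}\label{lem:hash}
Let $\bl$ be a block of size $r$, and let $X$ be $K$-flat with $K\le q^{a\lambda^7r^2}$. Then the average of $D_\bl(X\hat g)$ over $g\in GL_r(R)$ is $O(e^{-cr})$.
\end{lemma}

\begin{proof}
We may assume that $r$ is large. Take $g$ and $Q$ uniform. Since $\hat gQ$ is uniform, the average in question is the mean over $g$ and $Q$ of
\begin{equation}\label{eq:target}
\dtv\big(X(Q_1+Agm,Q_2),\ X(Q_1+A\UU,Q_2)\big).
\end{equation}
At a cost of $O(e^{-cr})$ we may assume that $Q_2$ is left-invertible. Fix such a $Q_2$, and a surjective $r\times N$ matrix $B$ with kernel $\im Q_2$. Note that $BQ_1$ is a uniform $r\times r$ matrix.

\emph{Step 1: reduction to $r\times r$ matrices.}
The invertible matrices $I+A\Delta B$, with $\Delta\in R^{r\times r}$, form a group $H$. Each $\gamma\in H$ determines its $\Delta=\Delta_\gamma$. Modulo a maximal ideal, factor $BA=FF'$ with $F$ injective and $F'$ surjective. Then $\det(I+A\Delta B)=\det(I+F'\Delta F)$, and $F'\Delta F$ is uniform when $\Delta$ is. The reductions modulo distinct maximal ideals are independent, so
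\[
|H|\ge q^{r^2-2}.
\]
For $z\in R^{r\times r}$ and $\gamma\in H$, put
\[
\phi(z)=BQ_1+BAz,\qquad\gamma\star z=z+\Delta_\gamma\,\phi(z).
\]
Then
\[
\gamma\,(Q_1+Az,\,Q_2)=(Q_1+A(\gamma\star z),\,Q_2).
\]
So for fixed $Q_1$, the operation $\star$ is an action of $H$ on $R^{r\times r}$. In particular it preserves the uniform measure.

Write $X=X_0\gamma$ as in Lemma \ref{lem:flat}(iii), with $(X_0,\gamma)$ independent of $(Q_1,g,m)$. To bound the mean of \eqref{eq:target}, it suffices to show that the conditional law of $\gamma\star gm$ given $(X_0,Q_1,g)$ is on average within $O(e^{-cr})$ of uniform.

Let $\mathcal E$ be the event $\cork\phi(gm)\le\sqrt r$. Since $\phi(gm)$ is uniform, $\PP(\mathcal E^c)=O(e^{-cr})$. Define
\[
f(z)=q^{r^2}\,\PP(\gamma\star gm=z,\ \mathcal E\mid X_0,Q_1,g).
\]
Averaging over $(X_0,Q_1,g)$ and over uniform $z$, we have $\EE f=1-O(e^{-cr})$. If we show that $\EE f^2\le1+O(e^{-cr})$, then $\EE(f-1)^2=O(e^{-cr})$, and the lemma follows by Cauchy--Schwarz.

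Let $(\gamma',m')$ be a conditionally independent copy of $(\gamma,m)$, with corresponding event $\mathcal E'$. Then
\[
\EE f^2=q^{r^2}\,\PP(\gamma\star gm=\gamma'\star gm',\ \mathcal E,\ \mathcal E').
\]
With $\Delta=\Delta_{\gamma^{-1}\gamma'}$, the equality in this event is equivalent to
\begin{equation}\label{eq:collision}
g(m-m')=\Delta\,\phi(gm').
\end{equation}
Put $u=\lfloor a_2\lambda^3r\rfloor$. We split according to the corank of $\Delta$.

\emph{Step 2: $\cork\Delta>u$.}
Here \eqref{eq:collision} forces $\cork(m-m')>u$. This event is independent of $X_0$, and it has probability $O(e^{-\lambda u^2/4})$ by Lemma \ref{lem:rank}. Condition on everything except $\gamma'$. A collision prescribes the value of $\Delta_{\gamma'}\phi(gm')$. On $\mathcal E'$ this leaves at most $q^{r^{3/2}}$ choices of $\gamma'$, each of probability at most $\kappa(X_0)/|H|$. The contribution to $\EE f^2$ is thus
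\[
O\big(Kq^{r^{3/2}}e^{-\lambda u^2/4}\big).
\]
This is $O(e^{-cr^2})$ provided that $a\log q\le a_2^2/8$.

\emph{Step 3: $\cork\Delta\le u$.}
Drop the events $\mathcal E,\mathcal E'$ and condition on $\Delta$, which is independent of $(Q_1,g,m,m')$. Given also $(g,m,m')$, the matrix $\phi(gm')$ is uniform. So the columns of $\Delta\phi(gm')$ are independent and uniform in $\im\Delta$. Let $m_j$ denote the columns of $m$. Given $\Delta$ and $g$, the probability of \eqref{eq:collision}, multiplied by $q^{r^2}$, equals
\[
\prod_{j=1}^r[R^r:\im\Delta]\;\PP\big(g(m_j-m'_j)\in\im\Delta\big)
=\prod_{j=1}^r\ \sum_{y\in(\im\Delta)^\perp}\big|\EE\,\mathbf e(\langle yg,m_j\rangle)\big|^2 .
\]
By \eqref{eq:normal}, $\im\Delta$ contains the kernel of a surjective $u\times r$ matrix $F_0$. Each $y$ in the sum therefore has the form $tF_0$, and the product is at most $W(F_0g)^r$. As $F_0g$ is a uniform surjection, Lemma \ref{lem:moment} bounds this contribution by $1+O(e^{-cr})$.
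\end{proof}

We now fix two block sizes,
\[
r_1=\lfloor a\lambda^3N\rfloor,\qquad r_2=\lfloor a^4\lambda^{13}N\rfloor .
\]
For large $N$ we have $r_2\le r_1/2$ and
\begin{equation}\label{eq:sizes}
r_2N+N^{3/2}\le a\lambda^7r_1^2,\qquad\varepsilon N^2+N^{3/2}\le a\lambda^7r_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The matrix $\GG$ is $q$-flat. For fixed $g$, the matrix $\GG\hat g$ has the law of $\hat g\GG$, so $D_\bl(\GG\hat g)=D_\bl(\GG)$. Lemmas \ref{lem:replace} and \ref{lem:hash}, with $r=r_1$, give $\GG\M\approx\GG\UU$, and $\GG\UU$ is uniform. The other relation is the transpose.
\end{proof}

In particular, \eqref{eq:lvov} is now available.

\subsection{Obtaining the change of basis from i.i.d.\ factors}

It remains to show that the factor $Y$ in Theorem \ref{thm:main}(ii) can play the part of $\hat g$. By \eqref{eq:invariance}, we are free to multiply $Y$ by any invertible matrix that fixes $A$. The following lemma says that this freedom is enough, even though $Y$ may be singular. We prove it by a first application of block replacement, at the larger size $r_1$.

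\begin{lemma}\label{lem:seed}
Let $Y$ be a product of $\ell+1$ independent admissible $N\times N$ matrices. Let $h$ be uniform in the subgroup of $GL_N(R)$ fixing $r_2$ given standard basis vectors. Then $Yh\approx\UU_1\cdots\UU_{\ell+1}$.
\end{lemma}

\begin{proof}
We prove the transposed statement. After relabelling, $h$ is uniform in the group $\Gamma$ of invertible matrices whose first $r_2$ rows are those of $I_N$. The matrix to be studied is $hZ\M$, where $Z$ is a product of $\ell$ admissible matrices. By \eqref{eq:lvov}, and because $\UU$ has the law of $\GG\UU$, we have $hZ\UU\approx\UU_1\cdots\UU_{\ell+1}$. So it is enough to prove $hZ\M\approx hZ\UU$.

Apply Lemma \ref{lem:replace} with $r=r_1$, conditionally on $Z$. We must show that for each block $\bl$ of size $r_1$,
\[
\EE\,\psi(Z)=O(e^{-cN}),\qquad\text{where }\psi(x)=D_\bl(hx).
\]
Relabel the columns so that the block consists of the first $r_1$ indices. By the invariance of the law of $h$, and by \eqref{eq:invariance},
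\begin{equation}\label{eq:biinv}
\psi(h_1xh_2)=\psi(x)\qquad\text{for }h_1\in\Gamma\text{ and }h_2\in GL_N(R)\text{ with }h_2A=A .
\end{equation}

Let $d=\lfloor\eta\sqrt N\rfloor$, for a constant $0<\eta\le1$ to be chosen. By Lemma \ref{lem:rows}, $ZA$ is within $O(e^{-cN})$ of uniform. Together with Lemma \ref{lem:rank}, this shows that outside an event of exponentially small probability:
\begin{itemize}
\item $\cork Z\le d$;
\item $ZA$ is left-invertible;
\item the top left $r_2\times r_1$ corner of $Z$ is surjective.
\end{itemize}
When the corner is surjective, choose $g\in GL_{r_1}(R)$ uniformly among the matrices having this corner as their first $r_2$ rows. Otherwise put $g=I$. Every surjective corner has the same number of completions, so $g$ is within $O(e^{-cN})$ of uniform on $GL_{r_1}(R)$.

Suppose that the three conditions hold. Then
\[
ZAg^{-1}=\begin{pmatrix}I_{r_2}&0\\ *&v\end{pmatrix}
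\]
with $v$ left-invertible. Some $h_1\in\Gamma$ therefore carries this matrix to $A$, so that
\[
h_1Z=\begin{pmatrix}g&*\\0&Z'\end{pmatrix},\qquad\cork Z'\le d .
\]
Column operations fixing $A$ clear the upper right part. The row and column operations that bring $Z'$ to the form \eqref{eq:normal} are also allowed in \eqref{eq:biinv}. Hence $\psi(Z)=\psi(x_w\hat g)$ for some $w\in R^{d\times d}$, where $x_w=\diag(I_{N-d},w)$.

The matrix $w$ may depend on $g$, but there are few possible $w$. We therefore use the bound
\[
\psi(Z)\le\min\Big(1,\ \sum_{w\in R^{d\times d}}D_\bl(hx_w\hat g)\Big).
\]
The right side is a function of $g$ with values in $[0,1]$. In its expectation we may thus take $g$ exactly uniform, at a cost of $O(e^{-cN})$. The group $\Gamma$ has index at most $q^{r_2N}$, so Lemma \ref{lem:flat} shows that $hx_w$ is $q^{r_2N+dN}$-flat. By \eqref{eq:sizes} and Lemma \ref{lem:hash}, each summand has mean $O(e^{-c'N})$, with $c'>0$ independent of $\eta$. There are at most $q^{\eta^2N}$ summands. Choosing $\eta$ with $\eta^2\log q\le c'/2$ finishes the proof.
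\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Apply Lemma \ref{lem:replace} with $r=r_2$, conditionally on $Y$. It suffices to show that for each block $\bl$ of size $r_2$,
\[
\EE\,\chi(Y)=O(e^{-cN}),\qquad\text{where }\chi(x)=D_\bl(Xx)\in[0,1].
\]
Let $h$ be uniform among the invertible matrices with $hA=A$, let $g$ be uniform in $GL_{r_2}(R)$, and put $P=\UU_1\cdots\UU_{\ell+1}$. By \eqref{eq:invariance}, Lemma \ref{lem:seed} and the right-invariance of $P$,
\[
\EE\,\chi(Y)=\EE\,\chi(Yh)\le\EE\,\chi(P)+O(e^{-cN})=\EE\,\chi(P\hat g)+O(e^{-cN}).
\]
With probability $1-O(e^{-cN})$ we have $\cork P\le\sqrt N$. For each such value of $P$, the matrix $XP$ is $q^{\varepsilon N^2+N^{3/2}}$-flat, by Lemma \ref{lem:flat}(ii). By \eqref{eq:sizes} and Lemma \ref{lem:hash}, the average of $\chi(P\hat g)$ over $g$ is then $O(e^{-cN})$.
\end{proof}

\end{document}
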